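# A SHORT PROOF OF STUDNIARSKI'S CHARACTERIZATION OF WEAK SHARP MINIMA FOR FINITE MAXIMA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be the maximum of finitely many strictly differentiable functions on $\mathbb{R}^n$, constant on a closed set $S$. Studniarski characterized the weak sharp local minimizers of order one for $f$ by means of active gradients and the normal cone to $S$. We give a short direct proof from the definitions, in which one estimate along line segments yields both implications. Strict differentiability is needed only at the point considered. We also correct an index set in the accompanying theorem on $C^1$ programs that satisfy a constraint qualification.

**Keywords and phrases:** weak sharp minimizer, finite maximum, strict differentiability, metric projection, normal cone.

**Mathematics Subject Classification:** 49J52; 49K35.

## 1 Introduction

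A minimum is weak sharp when the objective function grows at least in proportion to the distance from a set of minimizers. We consider the local form of this property for the problem

$$\min\{f(x)\mid x\in C\}, \tag{1}$$

where $f:\mathbb{R}^n\to\mathbb{R}$ and $C\subset\mathbb{R}^n$.

**Definition 1.** Let $f$ be constant on a closed set $S\subset C$. A point $\bar x\in S$ is a *weak sharp local minimizer of order one* for (1) if, for some $\beta>0$ and $\varepsilon>0$,

$$f(x)-f(\bar x)\ge\beta\operatorname{dist}(x,S)\quad\text{whenever } x\in C,\ \|x-\bar x\|\le\varepsilon. \tag{2}$$

When $C=\mathbb{R}^n$, we say "for $f$" in place of "for (1)".

The basic theory was developed by Burke and Ferris [3], and characterizations for nonconvex problems were given by Studniarski and Ward [9]. For a finite maximum of strictly differentiable functions, Studniarski [8, Theorem 11] found a characterization in terms of the gradients at $\bar x$. The purpose of this note is to simplify its proof.

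Section 2 describes the earlier arguments. Section 3 contains the new proof, which uses no auxiliary lemma and no quoted theorem. Section 4, on which that proof does not depend, treats constrained problems.

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, and $B(x,\varepsilon)$ is the closed ball with centre $x$ and radius $\varepsilon$. We write $[s,x]$ for the segment joining $s$ and $x$, and $(s,x]:=[s,x]\setminus\{s\}$.

**Definition 2.** A function $h:\mathbb{R}^n\to\mathbb{R}$ is *strictly differentiable* at $\bar x$, with gradient $\nabla h(\bar x)$, if

$$\frac{|h(u)-h(w)-\langle\nabla h(\bar x),u-w\rangle|}{\|u-w\|}\to0\quad\text{as } u,w\to\bar x,\ u\ne w. \tag{3}$$

In particular, such a function is Lipschitzian, and hence continuous, on a neighbourhood of $\bar x$.

## 2 Review of earlier arguments

The characterization involves two standard notions.

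**Definition 3.** Let $S\subset\mathbb{R}^n$ be closed and let $\bar x\in S$.

(a) The *metric projection* of $x$ onto $S$ is the nonempty set $P(S,x):=\{s\in S\mid \|x-s\|=\operatorname{dist}(x,S)\}$.

(b) The (Mordukhovich) *normal cone* $N(S,\bar x)$ consists of all limits of sequences $(x_j-s_j)/t_j$ with $x_j\to\bar x$, $s_j\in P(S,x_j)$ and $t_j>0$.

The only earlier proof of Theorem 4 below that we know is the original one. It rests on three auxiliary results:

- a sequential criterion for weak sharpness, quoted from [9] as [8, Theorem 4];
- a local inclusion between active index sets [8, Lemma 9];
- the preservation of nearest points along a segment [8, Lemma 10].

Each implication is then obtained by extracting a subsequence that realizes a lower limit and has a constant active index. Necessity is proved by contraposition, and requires a second sequence of points, each moved close enough to its projection to control the active indices.

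Other characterizations, for wider classes of problems, were later given by Zheng and Yang [11], Zheng and Ng [10], and Zhou, Mordukhovich and Xiu [12]. The later argument closest to our subject is that of Li, Meng and Yang [5, proof of Proposition 3.1]. They show that an error bound for a lower-$C^1$ function forces a lower bound on some active gradient along each unit proximal normal. For this they use the formula for the directional derivative of a maximum function.

As in [8] and [5], we work on the segment joining a point to its projection. We also use compactness of the sphere to treat one direction at a time, a familiar device in variational analysis (compare [4]). The simplification comes from dividing the indices into two groups *before* any point is chosen, so that a single constant separates the slopes of the two groups on all relevant segments. There is then no active index to follow along a sequence. The sequential criterion, the lemma on active sets, the subsequences and the directional derivatives all become unnecessary, and the triangle inequality is all we need to know about distances.

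## 3 Finite maxima of strictly differentiable functions

Let $I:=\{1,\dots,p\}$, let $f_i:\mathbb{R}^n\to\mathbb{R}$ for $i\in I$, and put

$$f(x):=\max_{i\in I}f_i(x),\qquad I(x):=\{i\in I\mid f_i(x)=f(x)\}.$$

Fix a closed set $S$ and a point $\bar x\in S$. Given a unit vector $y$ and $\delta>0$, we call $(x,s)$ a *$(y,\delta)$-pair* if

$$x\in B(\bar x,\delta)\setminus S,\qquad s\in P(S,x),\qquad \left\|\frac{x-s}{\|x-s\|}-y\right\|\le\delta.$$

Decreasing $\delta$ can only shrink the set of such pairs.

**Theorem 4** (Studniarski [8, Theorem 11])**.** *Let $f$ be constant on the closed set $S$, and let each $f_i$ be strictly differentiable at $\bar x\in S$. Then the following are equivalent:*

(a) *$\bar x$ is a weak sharp local minimizer of order one for $f$;*

(b) *for each unit vector $y\in N(S,\bar x)$ there is $\delta>0$ such that, for every $(y,\delta)$-pair $(x,s)$, some $i\in I(s)$ satisfies $\langle\nabla f_i(\bar x),y\rangle>0$.*

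**Proof.** Subtracting a constant, we may assume that $f=0$ on $S$. Thus $f_i(s)\le0$ for $s\in S$, with equality exactly when $i\in I(s)$. Write $a_i:=\nabla f_i(\bar x)$. For a unit vector $y$, put

$$I_y:=\{i\in I\mid\langle a_i,y\rangle>0\},$$

and let $c$ be any positive number smaller than all the numbers $\langle a_i,y\rangle$, $i\in I_y$. We claim that, if $\delta$ is small enough, then for every $(y,\delta)$-pair $(x,s)$ and every $z\in(s,x]$,

$$\frac{f_i(z)-f_i(s)}{\|z-s\|}\quad\begin{cases}>c&\text{if } i\in I_y,\\ <c&\text{if } i\notin I_y.\end{cases} \tag{4}$$

Indeed, $\|x-s\|\le\|x-\bar x\|\le\delta$, so $[s,x]\subset B(\bar x,2\delta)$. Also, $(z-s)/\|z-s\|=(x-s)/\|x-s\|$ is within $\delta$ of $y$. By (3), the quotient in (4) therefore differs from $\langle a_i,y\rangle$ by at most $\delta\|a_i\|+o(1)$ as $\delta\to0$, uniformly in $x,s,z$. Since $I$ is finite, the claim follows from the choice of $c$.

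(a) $\Longrightarrow$ (b). Let $\beta,\varepsilon$ be as in (2). Given $y$, choose $c$ as above with $c\le\beta$. Take $\delta\le\varepsilon/2$ so small that (4) holds and the $f_i$ are continuous on $B(\bar x,2\delta)$. For a $(y,\delta)$-pair $(x,s)$ and $z\in(s,x]$, we have

$$f(z)\ge c\operatorname{dist}(z,S)\ge c\,\bigl(\operatorname{dist}(x,S)-\|x-z\|\bigr)=c\,\|z-s\|.$$

For $i\notin I_y$, on the other hand, (4) and $f_i(s)\le0$ give $f_i(z)<c\|z-s\|$. Hence $I_y\neq\emptyset$ and $f=\max_{i\in I_y}f_i$ on $(s,x]$. By continuity this equality also holds at $s$, that is, $I(s)\cap I_y\ne\emptyset$.

(b) $\Longrightarrow$ (a). If a unit vector $y$ is not in $N(S,\bar x)$, then by Definition 3 there are no $(y,\delta)$-pairs for small $\delta$. The requirement in (b) therefore holds for *every* unit vector $y$. For each $y$, choose $c=c_y$ and $\delta=\delta_y$ for which both this requirement and (4) hold. Given a $(y,\delta_y)$-pair $(x,s)$, take $i\in I(s)\cap I_y$. Then (4) with $z=x$ yields

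$$f(x)\ge f_i(x)=f_i(x)-f_i(s)>c_y\operatorname{dist}(x,S). \tag{5}$$

By compactness, there is a finite set $Y$ of unit vectors such that the balls $B(y,\delta_y)$, $y\in Y$, cover the unit sphere. Put $\beta:=\min_{y\in Y}c_y$ and $\varepsilon:=\min_{y\in Y}\delta_y$. Any $x\in B(\bar x,\varepsilon)\setminus S$, together with any $s\in P(S,x)$, forms a $(y,\delta_y)$-pair for some $y\in Y$, so (5) gives (2). For $x\in S$, both sides of (2) vanish. ∎

**Remark 5.** The same proof determines the supremum of the admissible constants $\beta$. Fix $\alpha\ge0$, define $I_y$ by the inequality $\langle a_i,y\rangle>\alpha$, and choose $c>\alpha$. With no other change, the argument shows that (2) holds on $C=\mathbb{R}^n$ for some $\beta>\alpha$ and $\varepsilon>0$ if and only if (b) holds with $\langle\nabla f_i(\bar x),y\rangle>\alpha$.

## 4 Smooth constrained problems

Let $f_0,\dots,f_q:\mathbb{R}^n\to\mathbb{R}$ be continuously differentiable, and let $I:=\{1,\dots,p\}$ and $J:=\{p+1,\dots,q\}$. Consider the problem

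$$\min\{f_0(x)\mid x\in C\},\qquad C:=\{x\mid f_i(x)\le0,\ i\in I;\ f_j(x)=0,\ j\in J\}. \tag{6}$$

For $s\in C$, put $A(s):=\{i\in I\mid f_i(s)=0\}$. Fix $\bar x\in C$ and write $a_i:=\nabla f_i(\bar x)$. We use the same constraint qualification as [8]:

(CQ) If $\sum_{i=1}^q\lambda_ia_i=0$, where $\lambda_i\ge0$ and $\lambda_if_i(\bar x)=0$ for $i\in I$, then $\lambda_1=\dots=\lambda_q=0$.

The next estimate is classical (Robinson [7], Borwein [2]) and is quoted in [8]. It can also be deduced from Theorem 4 by the well-known device of applying a multiplier rule to the projection problem.

We use the Fritz John rule [6] in the following form. If $s$ minimizes over $C$ a function $h$ that is $C^1$ near $s$, then there is a unit vector $(\lambda_0,\dots,\lambda_q)$ such that

$$\lambda_0\nabla h(s)+\sum_{i=1}^q\lambda_i\nabla f_i(s)=0,\qquad \lambda_0\ge0,\qquad \lambda_i\ge0,\ \ \lambda_if_i(s)=0\quad(i\in I).$$

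**Proposition 6.** *Let $g:=\max\{0,f_i,f_j,-f_j\mid i\in I,\ j\in J\}$. If* (CQ) *holds, then there is $K>0$ such that $\operatorname{dist}(x,C)\le Kg(x)$ for all $x$ near $\bar x$.*

**Proof.** Since $g=0$ on $C$, it suffices to verify condition (b) of Theorem 4 for $g$ and the set $C$. Suppose that it fails at $y$. Then $\langle a_j,y\rangle=0$ for $j\in J$, and for each $k\geq1$ there is a $(y,1/k)$-pair $(x_k,s_k)$ with $\langle a_i,y\rangle\le0$ for all $i\in A(s_k)$. The Fritz John rule for $h=\|x_k-\cdot\|$ at $s_k$ gives unit multiplier vectors $\lambda^k$ satisfying

$$\lambda_0^k\,\frac{x_k-s_k}{\|x_k-s_k\|}=\sum_{i=1}^q\lambda_i^k\nabla f_i(s_k).$$

The sign and complementarity conditions imply $\sum_{i=1}^q\lambda^k_i\langle a_i,y\rangle\le0$.

Let $\lambda$ be a cluster point of $\{\lambda^k\}$. Since $s_k\to\bar x$, we have $\lambda_0y=\sum_{i=1}^q\lambda_ia_i$, with $\lambda_i\ge0$ and $\lambda_if_i(\bar x)=0$ for $i\in I$. Taking the inner product with $y$ gives $\lambda_0\le0$, so $\lambda_0=0$. As $\|\lambda\|=1$, this contradicts (CQ). ∎

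**Theorem 7.** *Let $f_0$ be constant on a closed set $S\subset C$, and let* (CQ) *hold at $\bar x\in S$. Then the following are equivalent:*

(a) *$\bar x$ is a weak sharp local minimizer of order one for* (6);

(b) *for each unit vector $y\in N(S,\bar x)$ there is $\delta>0$ such that, for every $(y,\delta)$-pair $(x,s)$, either $\langle a_i,y\rangle>0$ for some $i\in\{0\}\cup A(s)$, or $\langle a_j,y\rangle\ne0$ for some $j\in J$.*

**Proof.** We follow the reduction in [8, Proposition 14], which is modelled on [1, Proposition 6]. We may assume that $f_0=0$ on $S$. Put

$$F:=\max\{f_0,f_i,f_j,-f_j\mid i\in I,\ j\in J\}.$$

Then $F=0$ on $S$. The functions active at $s\in S$ are $f_0$, the $f_i$ with $i\in A(s)$, and all $\pm f_j$ with $j\in J$. By Theorem 4, condition (b) says that $\bar x$ is a weak sharp local minimizer of order one for $F$. This implies (a), because $F(x)=f_0(x)$ whenever $x\in C$ and $F(x)>0$.

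Conversely, let (a) hold with constant $\beta$, and let $L$ be a Lipschitz constant of $f_0$ near $\bar x$. Take $x\notin S$ and $u\in P(C,x)$, so that $\|u-\bar x\|\le2\|x-\bar x\|$. If $x$ is close enough to $\bar x$, then (a) and Proposition 6 give

$$\begin{aligned}\beta\operatorname{dist}(x,S)&\le\beta\|x-u\|+f_0(u)\le(\beta+L)\|x-u\|+f_0(x)\\ &\le\bigl((\beta+L)K+1\bigr)\max\{F(x),0\}.\end{aligned}$$

The left side is positive, so the last maximum equals $F(x)$. This is the required growth of $F$. ∎

In [8, Theorem 15], condition (b) is printed with the constraints active at $\bar x$ in place of those active at $s$. That condition is not sufficient for (a), as the following adaptation of [8, Example 13] shows.

**Example 8.** On $\mathbb{R}^2$, let $f_0(x):=\max\{x_1,0\}^2+\max\{x_2,0\}^2$, with the single constraint $f_1(x):=x_1+x_2\le0$. The solution set is $S=\{x\mid x_1\le0,\ x_2\le0\}$. At $\bar x=(0,0)$, condition (CQ) holds and $A(\bar x)=\{1\}$. The cone $N(S,\bar x)$ is the nonnegative quadrant, so $\langle a_1,y\rangle=y_1+y_2>0$ for each of its unit vectors $y$. Thus (b) holds with $A(\bar x)$ in place of $A(s)$.

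However, at the feasible points $x=(-t,t)$, $t>0$, we have $f_0(x)=t^2$ and $\operatorname{dist}(x,S)=t$. Hence (a) fails.
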